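\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{wolff}{Wolff's theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Near-Optimal Sparse Approximation by Undamped Sinusoids\\ via Facility-Location Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy methods for compressive parameter estimation need an operator that approximates a vector by a few elements of a highly coherent parametric dictionary. For frequency estimation, the known efficient operators either assume separated frequencies or lose factors that grow with the problem size. We give a deterministic polynomial-time algorithm that, for every vector and every $K$, returns $O(K)$ real frequencies whose least-squares residual is at most an absolute constant times that of the best $K$ frequencies, up to an exponentially small additive term. We assume nothing about separation, amplitudes or noise, and the error is measured on the whole observation window. The main difficulty is to keep the output undamped, since one damped exponential can stand in for arbitrarily many sinusoids. We account for this effect with a facility-location linear program, couple it to a semidefinite program over annihilating filters, and round it with a primal-dual method from $K$-median clustering. As a consequence, $O(K\log^2N)$ Gaussian measurements of any length-$N$ sum of $K$ sinusoids suffice to compute a stable representation by $O(K)$ sinusoids.
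\end{abstract}

\begin{keyword}
compressive sensing; frequency estimation; parametric dictionary; facility location; semidefinite programming
\end{keyword}
\end{frontmatter}

\section{Introduction}

In compressive parameter estimation, a signal is modeled as a combination of a few elements of a parametric dictionary (PD), and the parameters are read from the elements selected. Greedy algorithms make this selection with a sparse approximation operator. Hard thresholding fails in this role when neighboring elements are nearly parallel. Mo and Duarte~\cite{MD} proposed to use $K$-median clustering of the correlations between the signal and the PD. Their analysis requires separated parameters, a bounded dynamic range, and a nonnegative, decaying correlation function.

We ask whether some efficient operator works for every input. We consider frequency estimation, where the PD consists of the undamped sinusoids $\psi(\theta)=(e^{2\pi i\theta t/N})_{t=0}^{N-1}$, $\theta\in\mathbb R/N\mathbb Z$. The benchmark for $x\in\mathbb C^N$ is the residual of the maximum likelihood fit in white Gaussian noise,
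\begin{equation}\label{eq:opt}
\OPT_K(x)=\inf_{\theta_j\in\mathbb R,\ c_j\in\mathbb C}\Big\|x-\sum_{j=1}^Kc_j\psi(\theta_j)\Big\|_2 .
\end{equation}

\subsection{Prior Work}

Guarantees for band exclusion~\cite{DB,FL}, convex super-resolution~\cite{CF,TBR} and the matrix pencil method~\cite{Moitra} assume a minimum separation. Signal space recovery algorithms~\cite{DNW,GN} tolerate coherence, but they take a near-optimal sparse approximation operator as given.

Without separation, the algorithms of~\cite{CKPS,SSWZ} fit a number of sinusoids that is a superlinear polynomial in $K$. The closest result to ours is due to Liu, Li and Moitra~\cite[Theorem~1.3]{LLM}. For accuracy $\tau$ they use $K\operatorname{polylog}(K/\tau)$ sinusoids. They assume amplitudes of bounded $\ell_1$ norm, lose a polylogarithmic factor in the error, and exclude the ends of the window. They leave open the improvement of the sparsity bound. Cai, Chen, Shao and Wang~\cite{CCSW} recently obtained exactly $K$ sinusoids in time $\widetilde O(K)^{O(K)}$, and a nearly linear time reconstruction in a basis that does not consist of sinusoids. These works query a continuous signal at few points, whereas our operator reads all $N$ samples.

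Two convex methods estimate the signal without separation: adaptive filtering~\cite{JN,Ost} and Hankel nuclear norm minimization~\cite{CQXY}. Neither guarantees a short list of real frequencies.

\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, is an algorithm that returns a sum $\widehat x$ of at most $CK$ undamped sinusoids with
\[
\|x-\widehat x\|_2\le C\,\OPT_K(x)+\tau\|x\|_2
\]
in time polynomial in $N$ and $\log(1/\tau)$. The constant $C$ is absolute. To our knowledge this is the first polynomial-time algorithm for~\eqref{eq:opt} that loses only constant factors in both the number of frequencies and the error.

The result does not follow from fitting damped exponentials and then removing the damping. Approximating the single exponential $(1-h/N)^t$ to relative error $e^{-Cd}$, where $1\le d\le h$, takes on the order of $\sqrt{dh}$ sinusoids or more (Section~\ref{sec:relax}). On the other hand, one tight group of sinusoids can approximate many such exponentials at once, including some whose frequencies lie far from the group. An algorithm must therefore decide where to place groups and how large to make them. We show that this is a facility-location problem, and that its linear relaxation can be imposed on an annihilating filter through linear constraints.

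Several ingredients are borrowed. Building the operator around a clustering step is the idea of~\cite{MD}. The filter that certifies our relaxation is a spectral factor of the complement of Ostrovskii's Christoffel filter~\cite{Ost}. The rounding adapts the method of Jain and Vazirani~\cite{JV}, with an ordering like the one used for totally balanced covering~\cite{HKS}. Frequencies are read from polynomial roots as in root-MUSIC~\cite{Bar}, and the error analysis uses Wolff's theorem on ideals of $H^\infty$.

\subsection{Organization}

Section~\ref{sec:bg} sets the notation. Section~\ref{sec:main} presents the relaxation, the clustering step, the main guarantee and its application to compressive measurements. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Background}\label{sec:bg}

\subsection{Frequency Estimation and Polynomials}

The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. If $N<C_0K$, the discrete Fourier transform already represents $x$ with $O(K)$ sinusoids. We therefore assume $N\ge C_0K$, where $K\ge1$ and $C_0$ is large, and put $n=\lfloor N/2\rfloor$.

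We identify $\theta\in\mathbb R/N\mathbb Z$ with the point $e^{2\pi i\theta/N}$ of the unit circle $\T$. Lengths on $\T$, and the circular distance $|\theta-\theta'|$, are measured in $\theta$. A point $z=re^{2\pi i\theta_z/N}$ of the open unit disk $\D$ has \emph{height} $h(z)=N(1-r)$; we set $\theta_0=0$. The harmonic extension of a function $u$ on $\T$ is $P[u](z)=\int_0^Np_z(\theta)u(\theta)\,d\theta$, where the Poisson kernel satisfies
\begin{equation}\label{eq:poisson}
\frac{c\,h(z)}{(h(z)+|\theta-\theta_z|)^2}\le p_z(\theta)\le\frac{C\,h(z)}{(h(z)+|\theta-\theta_z|)^2}.
\end{equation}

For a polynomial $F=\sum_{t<N}F_tz^t$ write $\langle x,F\rangle=\sum_tx_tF_t$. The norm $\|F\|_2$ is the $L^2$ norm for the normalized measure on $\T$, which equals the norm of the coefficient vector. Since $\langle\psi(\theta),F\rangle$ is the value of $F$ at $\theta$, every finite $X\subset\T$ satisfies
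\begin{equation}\label{eq:dual}
\operatorname{dist}\big(x,\operatorname{span}\psi(X)\big)=\max\{|\langle x,F\rangle|:\ \deg F<N,\ F|_X=0,\ \|F\|_2\le1\}.
\end{equation}

\subsection{Annihilating Filters and Null Spectra}\label{sec:null}

A \emph{bank} is a finite vector $a=(a_i)$ of polynomials of degree at most $n$. We write $|a(z)|$ for its Euclidean norm, $a\cdot b=\sum_ia_ib_i$, and $a^\sharp(z)=z^n\overline{a(1/\bar z)}$. The energy of $x$ after forward and backward filtering is
\[
Q(a)=\sum_i\sum_{t=0}^{N-1-n}\big(|\langle x,z^ta_i\rangle|^2+|\langle x,z^ta_i^\sharp\rangle|^2\big).
\]
Both $Q(a)$ and $|a(z)|^2$ are linear in the Gram matrix $\sum_ia_ia_i^*\succeq0$ of the coefficient vectors.

A \emph{null spectrum} is a trigonometric polynomial $S$ of degree at most $n$ with
\[
0\le S\le1,\qquad\int_0^N(1-S)\,d\theta\le2K .
\]
As a function of $\theta$ it is entire, with $|S(\lambda)|\le e^{\pi|\im\lambda|}$. Bernstein's inequality gives $|S'|\le\pi/2$ on $\mathbb R$, so $S$ changes by less than $0.1$ over a distance $1/16$. Let $E(S)$ be the union of the arcs $[\theta-1,\theta+1]$ over those $\theta\in\frac18\mathbb Z$ with $S(\theta)<1/2$. Each such point contributes at least $0.4/8$ to $\int(1-S)$. Hence
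\begin{equation}\label{eq:E}
|E(S)|\le80K,\qquad S\ge1/4\ \text{ on the closure of }\T\setminus E(S).
\end{equation}

\subsection{Ideals of Bounded Analytic Functions}

We use the following theorem of Wolff~\cite[Chapter~VIII]{Garnett}, in the form where the constant does not depend on the number of generators~\cite{Tol,Treil}.

\begin{wolff}
Let $a$ be a finite vector of analytic functions on $\D$, and let $\varphi$ be analytic with $|\varphi|\le|a|\le1$ on $\D$. Then there is an analytic vector $\beta$ with $a\cdot\beta=\varphi^3$ and $|\beta|\le C$ on $\D$.
\end{wolff}

\section{Clustering Methods for Sparse Approximation}\label{sec:main}

We first find a bank that nearly annihilates $x$, together with a fractional placement of groups of sinusoids. We then round the placement to a set of arcs, and choose frequencies in and near these arcs.

\subsection{Convex Relaxation}\label{sec:relax}

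A \emph{facility} is a pair $(\xi,k)$, where $\xi\in\{0,\dots,N-1\}$ and the \emph{size} $k\ge1$ is a power of two not exceeding $4N$. It stands for about $k$ sinusoids packed near $\xi$.

Fix a set $Z$ of $O(N^4)$ points of the disk $|z|\le1-1/N$ such that every point of that disk is within $N^{-2}$ of $Z$. A \emph{client} is a pair $\nu=(z,d)$ with $z\in Z$ and an integer \emph{depth} $1\le d\le h(z)$. Its \emph{slope} and the set of facilities that \emph{serve} it are
\[
\alpha_\nu=\sqrt{d/h(z)}\le1,\qquad V_\nu=\big\{(\xi,k):\ k\ge\alpha_\nu\,(h(z)+|\xi-\theta_z|)\big\}.
\]
Given weights $w_{\xi,k}$ on the facilities, $w(V_\nu)$ denotes the total weight in $V_\nu$.

Our relaxation minimizes $Q(a)$ over banks $a,\sigma_0,\sigma_1$, with $\deg\sigma_1<n$, and weights $w\ge0$, subject to
\begin{align}
&|a|^2\text{, restricted to $\T$, is a null spectrum},\label{eq:c1}\\
&|na-za'|^2-|a'|^2=|\sigma_0|^2+(1-|z|^2)|\sigma_1|^2\quad\text{for all }z\in\mathbb C,\label{eq:c2}\\
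&\textstyle\sum_{\xi,k}k\,w_{\xi,k}\le640K,\label{eq:c3}\\
&|a(z)|^2\ge2^{-C_1d}\,\big(1-w(V_\nu)\big)\quad\text{for every client }\nu=(z,d).\label{eq:c4}
\end{align}
In terms of Gram matrices this is a semidefinite program of polynomial size.

A bank that is small at $z\in\D$ nearly annihilates the damped exponential $(z^t)$, and the last three constraints control this. Constraint~\eqref{eq:c2} is a convex consequence of having no zeros in $\D$. Constraint~\eqref{eq:c4} lets the bank be very small at $z$ only if facilities serving $z$ have been paid for in~\eqref{eq:c3}. The following theorem is proven in~\ref{app:relax}.

\begin{theorem}\label{thm:relax}
There is an absolute integer constant $C_1$ such that, for every $x\in\mathbb C^N$, the minimum of $Q(a)$ subject to \eqref{eq:c1}--\eqref{eq:c4} is at most $2\,\OPT_K(x)^2$.
\end{theorem}

The relaxation thus certifies a lower bound on~\eqref{eq:opt}. For example, let $\nu=(z,d)$ be a client and $x=(z^t)$, so that $Q(a)\ge|a(z)|^2\|x\|_2^2/2$. If $\OPT_K(x)\le2^{-C_1d/2}\|x\|_2/3$, then~\eqref{eq:c4} forces $w(V_\nu)\ge1/2$ at the optimum. Every facility in $V_\nu$ has size at least $\sqrt{d\,h(z)}$, so $K\ge c\sqrt{d\,h(z)}$.

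\subsection{Primal-Dual Clustering}

Call a client \emph{active} if $w(V_\nu)\ge1/2$. Algorithm~\ref{alg:cluster} gives each active client a price $\pi_\nu\ge0$. A facility is \emph{tight} when the prices of the clients it serves add up to its size.

\begin{algorithm}[t]
\caption{Primal-Dual Clustering}\label{alg:cluster}
\begin{algorithmic}[1]
\REQUIRE a feasible pair $(a,w)$, with null spectrum $S=|a|^2$
\ENSURE a union of arcs $E\subset\T$
\STATE Set all prices to zero.
\STATE Visit the active clients in order of nonincreasing slope. Raise $\pi_\nu$ until some facility in $V_\nu$ is tight, leaving $\pi_\nu=0$ if one already is.
\STATE Visit the tight facilities in order of nonincreasing size. Open each one unless it shares a client of positive price with a facility already open.
\STATE Let $E$ be the union of $E(S)$ and the arcs $[\xi-k,\xi+k]$ of the open facilities.
\end{algorithmic}
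\end{algorithm}

For $\theta\in E$ let $v(\theta)$ be the length of the connected component of $E$ that contains $\theta$, and let $v=0$ outside $E$. The next theorem, proven in~\ref{app:cluster}, bounds the bank from below in the whole disk in terms of data on the circle.

\begin{theorem}\label{thm:cluster}
Let $(a,w)$ satisfy \eqref{eq:c1}--\eqref{eq:c4}, and suppose that $|a|>0$ on the closed unit disk. Then Algorithm~\ref{alg:cluster} returns a set with $|E|\le2640K$, and
\begin{equation}\label{eq:major}
\log\frac1{|a(z)|}\le P[u](z)\quad\text{for all }z\in\D,\qquad\text{where }u=C_2\Big(1+v+\log\frac1S\Big).
\end{equation}
\end{theorem}

\subsection{Performance Analysis}

Algorithm~\ref{alg:main} is the complete operator. It uses the integer $q=\lceil6C_2\rceil$ and a large absolute constant $C_3$. Frequencies near the roots of $S$ provide fine localization. The additional frequencies in each arc compensate for losses that are exponential in the length of that arc.

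\begin{algorithm}[t]
\caption{Sparse Approximation by Undamped Sinusoids}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE vector $x$, sparsity $K$, accuracy $\tau$
\ENSURE real frequencies $X$, approximation $\widehat x$
\STATE Put $\delta=c\tau^2$. Find a feasible $(a,w)$ whose objective is within $\delta\|x\|_2^2$ of the minimum.
\STATE Replace $a$ by $(\sqrt{1-\delta}\,a,\sqrt\delta)$ and $w$ by $(1-\delta)w$. Put $S=|a|^2$ on $\T$.
\STATE Compute $E$ with Algorithm~\ref{alg:cluster}.
\FOR{each component $J=[\theta_J,\theta_J+\ell]$ of $E$}
\STATE List zeros $\lambda_1,\dots,\lambda_p$ of the entire function $S$, with multiplicity, including all within distance $2\ell$ of $\theta_J$ and none beyond distance $3\ell$.
\STATE For each $j$, choose $q$ real points within $|\im\lambda_j|$ of $\re\lambda_j$. Choose $\lceil C_3\ell\rceil$ further points in $J$. Take all these points distinct and call the resulting set $X_J$.
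\ENDFOR
\STATE Let $X=\bigcup_JX_J$, and let $\widehat x$ be the orthogonal projection of $x$ onto $\operatorname{span}\psi(X)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $x\in\mathbb C^N$, $K\ge1$ and $\tau\in(0,1)$, Algorithm~\ref{alg:main} (or the discrete Fourier transform, if $N<C_0K$) returns at most $CK$ real frequencies and a combination $\widehat x$ of the corresponding sinusoids such that
\[
\|x-\widehat x\|_2\le C\,\OPT_K(x)+\tau\|x\|_2 .
\]
The running time is polynomial in $N$, $\log(1/\tau)$ and the bit length of $x$. The frequencies can be taken from any uniform grid $\Delta\mathbb Z$ with $1/\Delta$ an integer and $\Delta\le c\tau^2/K$, at a cost polynomial in $\log(1/\Delta)$.
\end{theorem}

The proof is in~\ref{app:main}. The theorem also estimates the model order. Given a tolerance $0<\eta<\|x\|_2$, take $\tau=\eta/\|x\|_2$ and increase $K$ until the residual is at most $(C+1)\eta$. The number of frequencies returned is then at most $C$ times the smallest number that fits $x$ within $\eta$.

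The theorem applies to time delay estimation as well. Circularly delayed copies of a bandlimited waveform have Fourier coefficients $\gamma_te^{-2\pi i\theta t/N}$. If the moduli $|\gamma_t|$ in the band agree within a factor $\rho$, dividing by $\gamma_t$ gives $CK$ real delays with approximation factor $C\rho$.

\subsection{Effect of Compression}

Suppose that $x$ is a sum of $K$ sinusoids and $\widetilde x$ is any estimate of it. Then $\OPT_K(\widetilde x)\le\|\widetilde x-x\|_2$, so Algorithm~\ref{alg:main} turns $\widetilde x$ into a sum of $CK$ sinusoids with comparable error. This applies, for instance, to the near-minimax denoiser of~\cite{Ost}. For compressive measurements we use a variant of the estimator of~\cite{CQXY} that also controls the ends of the window; see~\ref{app:cs}.

\begin{theorem}\label{thm:cs}
Let $\Phi\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1/M)$ entries, with $M\ge CK\log^2N$. With probability at least $1-e^{-cM}$, the following holds for every sum $x$ of $K$ sinusoids and every $y$ with $\|y-\Phi x\|_2\le\eta$. Given $\Phi,y,\eta,K$ and $\tau$, one can compute in polynomial time a sum $\widehat x$ of at most $CK$ undamped sinusoids with
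\[
\|x-\widehat x\|_2\le C\eta+\tau\|x\|_2 .
\]
\end{theorem}

\section{Discussion and Conclusions}\label{sec:disc}

The coherence of the Fourier PD does not prevent efficient sparse approximation, provided constant factors may be lost in the sparsity and in the error. The operator needs no coherence level or threshold adapted to the signal.

Our guarantee concerns the quality of the fit. It does not bound the error of individual frequencies, which cannot in general be estimated stably without separation~\cite{Moitra}. The fitted amplitudes may be large. The constants and the degree of the running time are also large, and we report no numerical experiments. We do not know whether the sparsity factor can be brought close to one, or whether the same guarantee holds when the benchmark and the output are both confined to a fixed coarse grid.

\appendix

\section{Proof of Theorem~\ref{thm:relax}}\label{app:relax}

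We begin with a standard local factorization, which is used again in~\ref{app:main}.

\begin{lemma}\label{lem:local}
Let $S$ be a null spectrum and $J=[\theta_J,\theta_J+\ell]$, with $\ell\ge1$ and $S(\theta_J)\ge1/4$. List zeros $\lambda_1,\dots,\lambda_p$ as in Algorithm~\ref{alg:main}. Then
\[
p\le C\ell,\qquad S(\theta)\ge e^{-C\ell}\prod_{j=1}^p\frac{|\theta-\lambda_j|}{\ell}\ \ (\theta\in J),\qquad\int_J\log\frac1S\,d\theta\le C\ell^2 .
\]
\end{lemma}

\begin{proof}
All disks here are centered at $\theta_J$. On the disk of radius $8\ell$ we have $|S|\le e^{8\pi\ell}$, so Jensen's formula gives $p\log(8/3)\le8\pi\ell+\log4$.

Let $S_1(\lambda)=S(\lambda)/\prod_j((\lambda-\lambda_j)/\ell)$. By the maximum principle, $|S_1|\le e^{8\pi\ell}$ on the same disk. Moreover $|S_1(\theta_J)|\ge3^{-p}/4$, and $S_1$ has no zeros in the disk of radius $2\ell$. Harnack's inequality for $8\pi\ell-\log|S_1|$ gives $|S_1|\ge e^{-C\ell}$ on the disk of radius $\ell$. This is the second claim. The third follows because $\int_J\log(\ell/|\theta-\lambda|)\,d\theta\le(1+\log2)\ell$ for every $\lambda\in\mathbb C$.
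\end{proof}

Let $x^*$ be a combination of sinusoids with frequency set $X^*$, where $|X^*|\le K$. It suffices to construct a feasible point whose objective is at most $2\|x-x^*\|_2^2$.

\emph{The filter.} Let $(f_j)$ be an orthonormal basis of the polynomials of degree at most $n$ that vanish on $X^*$. Put $S=\sum_j|f_j|^2/(n+1)$ on $\T$. Bessel's inequality gives $S\le1$, and $\int(1-S)=N|X^*|/(n+1)\le2K$. Thus $S$ is a null spectrum.

By the Fej\'er--Riesz theorem, $S=|g|^2$ for a polynomial $g$ of degree at most $n$ with no zeros in $\D$. We take the bank to be $g$ alone, so~\eqref{eq:c1} holds. Both $g$ and $g^\sharp$ vanish on $X^*$. For $\deg H\le N-1-n$ we therefore have
\[
|\langle x,gH\rangle|=|\langle x-x^*,gH\rangle|\le\|x-x^*\|_2\|H\|_2,
\]
and likewise for $g^\sharp$. Hence $Q(g)\le2\|x-x^*\|_2^2$.

\emph{Constraint~\eqref{eq:c2}.} Put $\widetilde g=ng-zg'$. If $|z|<1\le|\zeta|$, then $\re\frac z{z-\zeta}<\frac12$. Summing over the roots of $g$ gives $\re(zg'/g)<n/2$, that is, $|zg'|<|\widetilde g|$ on $\D$. The Schwarz lemma improves this to $|g'|\le|\widetilde g|$.

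Choose a polynomial $\sigma_0$ of degree at most $n$ with $|\sigma_0|^2=|\widetilde g|^2-|g'|^2$ on $\T$. The rational vector $B=(g',\sigma_0)/\widetilde g$ is analytic on $\D$ and has norm one on $\T$. Hence $(1-B(z)\cdot\overline{B(\zeta)})/(1-z\bar\zeta)$ is a positive semidefinite kernel on $\D$, and so is
\[
\frac{\widetilde g(z)\overline{\widetilde g(\zeta)}-g'(z)\overline{g'(\zeta)}-\sigma_0(z)\overline{\sigma_0(\zeta)}}{1-z\bar\zeta}.
\]
The numerator vanishes when $z\bar\zeta=1$, so this kernel is a polynomial of degree less than $n$ in each of $z$ and $\bar\zeta$. Factoring its coefficient matrix writes it as $\sigma_1(z)\cdot\overline{\sigma_1(\zeta)}$. Setting $\zeta=z$ gives~\eqref{eq:c2}.

\emph{Constraint~\eqref{eq:c3}.} Let $J_i$ be the components of $E(S)$, with lengths $\ell_i\ge2$. Choose an integer $\xi_i\in J_i$ and a power of two $k_i\in[2\ell_i,4\ell_i)$. Set $w_{\xi_i,k}=(k_i/k)^2$ for each size $k\ge k_i$, and set all other weights to zero. By~\eqref{eq:E}, the total cost is at most $\sum_i2k_i\le640K$.

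\emph{Constraint~\eqref{eq:c4}.} Fix a client $\nu=(z,d)$, and write $h=h(z)$, $\alpha=\alpha_\nu$ and $R_i=h+|\xi_i-\theta_z|\le3N/2$. We may assume $w(V_\nu)<1$. Then no $(\xi_i,k_i)$ serves $\nu$, so $2\ell_i\le k_i<\alpha R_i\le R_i$.

The least power of two $k\ge\alpha R_i$ satisfies $k_i<k<2\alpha R_i\le3N$. The facility $(\xi_i,k)$ serves $\nu$ and has weight at least $\ell_i^2/(\alpha R_i)^2$. Consequently
\[
\sum_i\ell_i^2/R_i^2\le\alpha^2=d/h .
\]
On $J_i$ we have $h+|\theta-\theta_z|\ge R_i-\ell_i\ge R_i/2$. Since $g$ is a polynomial without zeros in $\D$, the function $\log|g|$ is the Poisson integral of its boundary values. By \eqref{eq:poisson}, \eqref{eq:E} and Lemma~\ref{lem:local},
\[
\log\frac1{|g(z)|^2}=P\Big[\log\frac1S\Big](z)\le\log4+C\sum_i\frac{h\,\ell_i^2}{R_i^2}\le\log4+Cd .
\]
As $d\ge1$, this gives~\eqref{eq:c4} for a large enough absolute $C_1$. \qed

\section{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}

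\emph{Cost of the open facilities.} The prices of the clients served by a facility never add up to more than its size. Open facilities are tight, and a client of positive price is served by at most one of them. Therefore
\[
\sum_{(\xi,k)\text{ open}}k\le\sum_\nu\pi_\nu\le2\sum_\nu\pi_\nu\,w(V_\nu)\le2\sum_{\xi,k}k\,w_{\xi,k}\le1280K .
\]
With~\eqref{eq:E} this gives $|E|\le2640K<N$.

\emph{Coverage of the active clients.} We claim that each active client $\nu=(z,d)$ has an open facility $(\xi,k)$ with
\begin{equation}\label{eq:three}
\alpha_\nu\,(h(z)+|\xi-\theta_z|)\le3k .
\end{equation}
Let $(\xi',k')\in V_\nu$ be tight just after $\nu$ is visited. If it is opened, we are done. Otherwise it shares a client $\mu=(z',d')$ of positive price with an open facility $(\xi,k)$, where $k\ge k'$. Every client served by $(\xi',k')$ and visited after $\nu$ has price zero, so $\alpha_\mu\ge\alpha_\nu$. By the triangle inequality, the left side of~\eqref{eq:three} is at most
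\[
\alpha_\nu\,(h(z)+|\xi'-\theta_z|)+\alpha_\mu|\xi'-\theta_{z'}|+\alpha_\mu|\xi-\theta_{z'}|\le k'+k'+k\le3k .
\]
This proves the claim.

On $[\xi-k,\xi+k]$ we have $v\ge2k$ and $h(z)+|\theta-\theta_z|\le4k/\alpha_\nu$. So~\eqref{eq:poisson} gives
\begin{equation}\label{eq:cover}
P[v](z)\ge c\,\alpha_\nu^2h(z)=cd\qquad\text{for every active client }(z,d).
\end{equation}

\emph{Two consequences of~\eqref{eq:c2}.} Put $G=\log(1/|a|)$, which is nonnegative on the closed disk. On $\D$ we have $|a'|\le|na-za'|$. The triangle inequality then gives
\begin{equation}\label{eq:lip}
|\nabla G(z)|\le|a'(z)|/|a(z)|\le n/(1-|z|).
\end{equation}
Next, for $\zeta\in\T$ and $0\le r<1$, let $s=\partial_r\log|a(r\zeta)|=\re(\zeta a'\cdot\bar a)/|a|^2$. Expanding $|a'|^2\le|na-za'|^2$ and using $|a'|^2\ge s^2|a|^2$ gives $(1-r^2)s^2+2nrs\le n^2$. Since $1-r^2+2r\ge1$, we obtain
\begin{equation}\label{eq:radial}
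\partial_r\log|a(r\zeta)|\le n .
\end{equation}

\emph{Values of $G$ up to the height.} We show that
\begin{equation}\label{eq:far}
\min\{G(z),h(z)\}\le C\,(1+P[v](z))\qquad(z\in\D).
\end{equation}
First let $z\in Z$. Let $d$ be the largest depth for which $(z,d)$ is active, or $d=0$ if there is none. Either $h(z)<d+1$, or $(z,d+1)$ is an inactive client. In the second case~\eqref{eq:c4} gives $G(z)\le C(d+1)$. In both cases~\eqref{eq:far} follows from~\eqref{eq:cover}.

Now let $z\in\D$ be arbitrary. If $h(z)<1$, there is nothing to prove. Otherwise move $z$ to a nearest point of $Z$. By~\eqref{eq:lip} this changes $G$ by at most one. It changes $h$ by at most one, and it changes $P[v]$ by at most a constant factor, by Harnack's inequality. This proves~\eqref{eq:far}.

\emph{Larger values of $G$.} We show that
\begin{equation}\label{eq:near}
G(z)\le C\,\big(h(z)+P[\log(1/S)](z)\big)\qquad(z\in\D).
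\end{equation}
After a rotation, $z=1-\epsilon$ with $\epsilon=h(z)/N$. Since $|a(\zeta)|\le\max\{1,|\zeta|\}^n$, the subharmonic function $\log|a|-3n\epsilon$ is nonpositive on the disk $|\zeta-1|\le3\epsilon$. By~\eqref{eq:radial} it is at most $-G(z)$ on the segment $[1-\epsilon,1]$.

Seen from any point with $|\zeta-1|\le\epsilon$, this segment has harmonic measure at least $c$ in the slit disk. The constant is absolute by scale invariance. Hence
\[
G(\zeta)\ge c\,G(z)-3n\epsilon\qquad\text{for }\zeta\in\T,\ |\zeta-1|\le\epsilon .
\]
By~\eqref{eq:poisson}, the integral of $p_z$ over this arc is at least $c$. Since $G=\frac12\log(1/S)\ge0$ on $\T$, we obtain~\eqref{eq:near}.

If $G(z)\le h(z)$, then~\eqref{eq:far} gives~\eqref{eq:major}. Otherwise~\eqref{eq:far} bounds $h(z)$, and~\eqref{eq:near} gives~\eqref{eq:major}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

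We bound the right side of~\eqref{eq:dual} in two steps. The first lemma controls $\langle x,F\rangle$ by a weighted norm of $F$. The second removes the weight when $F$ vanishes on $X$.

\begin{lemma}\label{lem:div}
Let $a$ be a bank with $|a|\le1$ on $\T$. Let $u$ be a bounded real function on $\T$ with $\log(1/|a|)\le P[u]$ on $\D$. Then every polynomial $F$ of degree less than $N$ satisfies
\[
|\langle x,F\rangle|\le C\,Q(a)^{1/2}\,\|Fe^{6u}\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be analytic on $\D$ with $|\varphi|=e^{-P[u]}\le|a|$. Apply Wolff's theorem and put $b=\beta/\varphi^3$. This vector is bounded and analytic, $a\cdot b=1$, and $|b|\le Ce^{3u}$ almost everywhere on $\T$. On $\T$ put $b^\sharp=z^{-n}\bar b$. Then $a^\sharp\cdot b^\sharp=1$, and the Fourier support of $b^\sharp$ lies in $(-\infty,-n]$.

Consider the matrix function $U=F\,b\,(b^\sharp)^T$ on $\T$. It satisfies
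\[
Ua^\sharp=Fb,\qquad U^Ta=Fb^\sharp,\qquad a^TUa^\sharp=F .
\]
Write $U=U_-+U_+$, where $U_-$ contains the negative Fourier modes and $U_+$ the rest. Define
\[
H_1=U_-a^\sharp=Fb-U_+a^\sharp,\qquad H_2=U_+^Ta=Fb^\sharp-U_-^Ta .
\]
The two expressions for $H_1$ show that its Fourier support lies in $[0,n-1]$. Since $n-1\le N-1-n$, the two expressions for $H_2$ show that its support lies in $[0,N-1-n]$. So both are vectors of polynomials of degree at most $N-1-n$, and
\[
F=a\cdot H_1+a^\sharp\cdot H_2 .
\]
Using $|a|=|a^\sharp|\le1$ on $\T$, and the Frobenius norm for matrices,
\[
\|H_1\|_2^2+\|H_2\|_2^2\le\|U_-\|_2^2+\|U_+\|_2^2=\|U\|_2^2\le C\|Fe^{6u}\|_2^2 .
\]
Expanding $H_1$ and $H_2$ in monomials and applying the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:nodes}
If $C_3$ is large enough, the set $X$ of Algorithm~\ref{alg:main} has at most $CK$ elements, and every polynomial $F$ of degree less than $N$ that vanishes on $X$ satisfies $\|F\,(e^v/S)^q\|_2\le C\|F\|_2$.
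\end{lemma}

\begin{proof}
Each component $J$ of $E$ has length $\ell\ge2$, and $S(\theta_J)\ge1/4$ by~\eqref{eq:E}. Lemma~\ref{lem:local} gives $|X_J|\le C\ell$, so $|X|\le C|E|\le CK$.

Let $f(\lambda)=F(e^{2\pi i\lambda/N})$, and put
\[
A_J^2=\sum_{j\ge0}(4\pi)^{-2j}|f^{(j)}(\theta_J)|^2 .
\]
The points $\theta_J$ are $1$-separated modulo $N$. The large sieve inequality~\cite{Mont} and Parseval's identity therefore give
\[
\sum_J|f^{(j)}(\theta_J)|^2\le2\int_0^N|f^{(j)}|^2\le2(2\pi)^{2j}\int_0^N|f|^2 .
\]
Hence $\sum_JA_J^2\le3\int_0^N|f|^2$. By Taylor's formula, $|f|\le A_Je^{56\pi\ell}$ on the circle $|\lambda-\theta_J|=14\ell$.

All points of $X_J$ lie within $6\ell$ of $\theta_J$, hence at distance at least $8\ell$ from that circle. The maximum principle for $f(\lambda)/\prod_{\xi\in X_J}(\lambda-\xi)$ gives, for $\theta\in J$,
\[
|f(\theta)|\le A_Je^{56\pi\ell}\prod_{\xi\in X_J}\frac{|\theta-\xi|}{8\ell}.
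\]
A point $\xi$ chosen for $\lambda_j$ satisfies $|\theta-\xi|\le2|\theta-\lambda_j|$. A point chosen in $J$ satisfies $|\theta-\xi|\le\ell$. By Lemma~\ref{lem:local},
\[
|f(\theta)|\le A_Je^{56\pi\ell}\,8^{-C_3\ell}\,\big(e^{C\ell}S(\theta)\big)^q ,
\]
where $C$ does not depend on $C_3$. For $C_3$ large in terms of $q$, it follows that $\int_J|f|^2(e^\ell/S)^{2q}\le A_J^2$. Outside $E$ we have $e^v/S\le4$. Summing over the components and the complement of $E$ proves the lemma.
\end{proof}

\emph{The error bound.} The constant bank $a=1$ with $w=0$ is feasible and has $Q\le2\|x\|_2^2$. Step~2 of Algorithm~\ref{alg:main} takes a convex combination with this point. The result is feasible and satisfies
\[
|a|^2\ge\delta\ \text{ on }\mathbb C,\qquad Q(a)\le2\,\OPT_K(x)^2+3\delta\|x\|_2^2,
\]
by Theorem~\ref{thm:relax}. Theorem~\ref{thm:cluster} supplies a function $u$ for Lemma~\ref{lem:div}, and $e^{6u}\le C(e^v/S)^q$. The two lemmas and~\eqref{eq:dual} give
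\[
\|x-\widehat x\|_2\le C\,Q(a)^{1/2}\le C\,\OPT_K(x)+C\sqrt\delta\,\|x\|_2 .
\]
For $\delta=c\tau^2$ with $c$ small, the last term is at most $\tau\|x\|_2/2$.

\emph{The grid.} We have $S\ge\delta$ on $\mathbb R$, and $|S'|\le C$ on the strip $|\im\lambda|\le1$ by Cauchy's estimate. So every zero satisfies $|\im\lambda_j|\ge c\delta$. Each interval from which Step~6 chooses points thus has length at least $c\delta$, and at most $CK$ points are chosen in all. A grid of step $\Delta\le c\delta/K$ provides enough distinct points.

\emph{The running time.} We may scale $x$ so that $1\le\|x\|_2\le2$. Write the condition $|a|\le1$ as $1-|a|^2=|\sigma_2|^2$ on $\T$, for another bank $\sigma_2$. The feasible set is bounded by a polynomial in $N$. It has a relative interior point with inverse polynomial slack. To obtain one, give $a$ the Gram matrix $(1-\epsilon)e_0e_0^*+\epsilon^2I$ with $\epsilon=N^{-C}$, take small positive weights, and use in~\eqref{eq:c2} the identity
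\[
1=\frac1{n+1}\sum_{t=0}^n|z|^{2t}+(1-|z|^2)\sum_{t=0}^{n-1}\frac{n-t}{n+1}|z|^{2t}.
\]
The ellipsoid method~\cite{GLS} therefore performs Step~1 in polynomial time.

Finite precision suffices throughout. Take $h(z)$ and $\theta_z$ rational for $z\in Z$, so that the sets $V_\nu$ are computed exactly. Round the coefficients of~\eqref{eq:c4} so that the constraint is weakened by at most $2^{-C_1d}/4$, and test the threshold that defines $E(S)$ to within $0.01$. These changes affect only the constants in Theorem~\ref{thm:cluster}. The zeros $\lambda_j$ are needed only to accuracy $c\delta$, which polynomial root finding provides in polynomial time~\cite{Pan}. Finally, the chosen frequencies are $\Delta$-separated, so their Vandermonde matrix has condition number $(N/\Delta)^{O(N)}$. The least-squares problem can thus be solved to error $\tau\|x\|_2/2$ with polynomially many bits. \qed

\section{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

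Let $m$ range over the powers of two up to $(N+1)/2$, together with $\lfloor(N+1)/2\rfloor$. For a vector $s$, form the $m\times m$ Hankel matrices of its first $2m-1$ and of its last $2m-1$ entries, each divided by $\sqrt m$. Let $\mathcal Hs$ be the block diagonal matrix of these $O(\log N)$ blocks. Counting the occurrences of each entry shows that $D=\mathcal H^*\mathcal H$ is diagonal, with entries in $[1/4,8]$.

Since $\Phi$ is real, we estimate the real and imaginary parts of $x$ separately. Each is a sum of at most $2K$ sinusoids, so its image under $\mathcal H$ has rank $R=O(K\log N)$. For the real part, minimize the nuclear norm $\|\mathcal Hs\|_*$ over real $s$ with $\|\Phi s-\re y\|_2\le\eta$.

Let $e=s-\re x$ be the error of a minimizer. Compress $\mathcal He$ to the orthogonal complements of the row and column spaces of $\mathcal H\re x$. The remaining part of $\mathcal He$ has rank at most $2R$, and by optimality its nuclear norm is at least that of the compressed part. Hence
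\begin{equation}\label{eq:cone}
\|\mathcal He\|_*\le2\sqrt{2R}\,\|\mathcal He\|_F\le C\sqrt{K\log N}\,\|e\|_2 .
\end{equation}

For a standard Gaussian vector $\gamma$ we have $\gamma\cdot e=\operatorname{tr}\big(\mathcal H(D^{-1}\gamma)\,\mathcal He\big)$. Moreover $\mathcal H(D^{-1}\gamma)=\sum_t\gamma_tB_t$, where the $B_t$ are symmetric of order $O(N)$ and $\|\sum_tB_t^2\|\le16$. The matrix Gaussian series bound~\cite{Tropp} gives $\mathbb E\|\mathcal H(D^{-1}\gamma)\|\le C\sqrt{\log N}$. The unit vectors that satisfy~\eqref{eq:cone} therefore have Gaussian width $W\le C\sqrt K\log N$.

By Gordon's theorem~\cite{Gordon}, with probability at least $1-e^{-t^2/2}$ all these unit vectors satisfy $\sqrt M\|\Phi e\|_2\ge\sqrt{M-1}-W-t$. Take $t=\sqrt M/4$. Then $\|\Phi e\|_2\ge\|e\|_2/2$ on the cone~\eqref{eq:cone}, which does not depend on $x$. Since $\|\Phi e\|_2\le2\eta$, we get $\|e\|_2\le4\eta$.

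The same argument applies to the imaginary part, so we obtain $\widetilde x$ with $\|\widetilde x-x\|_2\le8\eta$. Solving the convex programs to accuracy $\epsilon$ adds $O(\epsilon)$ to this bound, since either $\|e\|_2\le\epsilon$ or~\eqref{eq:cone} holds with a larger constant. Finally $\OPT_K(\widetilde x)\le\|\widetilde x-x\|_2$, and Theorem~\ref{thm:main} applied to $\widetilde x$ with accuracy $\tau/2$ completes the proof. \qed

\end{document}
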